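\documentclass[sigconf,nonacm]{acmart}
\usepackage{enumitem}

\newcommand{\CAP}{\mathrm{CAP}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\TREE}{\mathrm{TREE}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\dep}{depth}

\begin{document}

\title{The Capacity of Full-Duplex AllReduce with One Layer of
Computing Switches via Cut Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AllReduce is a bandwidth bottleneck in distributed training, and the
switches of GPU clusters are increasingly able to compute on the data
they carry. DualColl approaches the best tree schedule when switches only
forward. This leaves open the \emph{capacity} of a fabric: the highest
AllReduce throughput that any protocol can reach on it.

We determine this capacity, for sums over a finite field, on every
symmetric full-duplex network in which any path between two computing
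switches passes through a rank. It equals the optimum of a linear program
of polynomial size, the packing form of the bidirected cut relaxation.
Linear codes approach this value. Our main result is that no protocol
exceeds it, even if it is nonlinear, interactive, and allowed a vanishing
probability of error. On these networks trees can fall short of the
capacity by a factor of $8/7$, and cut and partition bounds can be
strictly too weak. The proof uses a new entropy inequality for
hierarchies of overlapping cuts.

We further show that on every symmetric full-duplex network, with no
restriction on the switches, the capacity is at most $3/2$ times the same
linear program. A six-node example shows that equality can then fail.
\end{abstract}

\maketitle

\section{Introduction}

Distributed training spends much of its communication on AllReduce, in
which every rank holds a vector and must learn the sum of all the
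vectors. The vectors are long, so link bandwidth governs the completion
time. To save bandwidth, fabrics now include switches that combine and
replicate data in transit~\cite{sharp,hoefler}.

The standard abstraction for this task is a packing of trees, each of
which reduces a share of the data and broadcasts the result.
ForestColl~\cite{forestcoll} packs trees optimally for AllGather.
DualColl, by Ballan and Cohen~\cite{dualcoll}, packs them near-optimally
for AllReduce when switches only forward. Yang~\cite{yang} allows
switches that add and copy, and identifies the best uncoded schedule with
a fractional Steiner tree packing, whose value is NP-hard to compute.

These AllReduce optimality theorems compare schedules in which each
message is a partial sum of one shard. A protocol may instead mix shards,
send nonlinear functions, and interleave reduction with broadcast. Zhou
and Sun~\cite{zhousun} ask for the best rate over all protocols. Their
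upper bound is the minimum cut, which leaves a gap approaching two even
on a complete graph without switches.

Computing switches make the question harder in two ways. Trees are no
longer optimal, because a switch can code. A switch also has no input and
no output, so nothing forces it to learn anything. A converse that splits
the network into disjoint parts must assign each switch to one part, and
this loses a constant factor (Appendix~\ref{app:partition}).

We therefore use overlapping cuts at several scales. A switch may belong
to many cuts at a coarse scale and to none at a fine scale. We prove an
entropy inequality in which the overlaps pay for the omissions, provided
that no link joins two computing switches.

The main contributions, all for symmetric full-duplex networks and sums
over a finite field, are these:
\begin{itemize}[leftmargin=*]
\item We determine the AllReduce capacity when no two computing switches
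are adjacent (Theorem~\ref{thm:main}). It is computable in polynomial
time, although the best uncoded throughput is NP-hard to compute. To our
knowledge, no exact capacity theorem was known for this class.

\item We determine the capacity of every network within a factor of
$3/2$ (Theorem~\ref{thm:general}), where the cut bound gives a factor
of~$2$.

\item We extend both results to networks that also contain an arbitrary
fabric of forwarding switches (Theorem~\ref{thm:forward}). The exact
result covers, for example, servers with an internal computing switch
whose GPUs are joined by any forwarding fabric.

\item We deduce that with one layer of computing switches, no protocol
beats the best trees by more than a factor of $73/60$
(Corollary~\ref{cor:trees}).
\end{itemize}

Section~\ref{sec:model} gives the model, the linear program and the
protocol that attains it. Section~\ref{sec:converse} proves the converse.
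Section~\ref{sec:adjacent} treats adjacent computing switches, and
Section~\ref{sec:extensions} treats forwarding switches and tree
schedules. Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Model and Tree-Packing Foundation}
\label{sec:model}

Until Section~\ref{sec:extensions}, every switch can compute.

\subsection{Physical Network Model}

A network is a connected undirected graph $G=(V,E)$ with a set
$R\subseteq V$ of $n\ge2$ ranks. The other nodes are switches. As in
DualColl, each link $e$ has the same capacity $C_e$ in both directions.
The network has \emph{one layer} if no link joins two switches.

For $U\subseteq V$, let $E_U$ be the set of links with at least one end
in $U$, and let $\delta U$ be the set with exactly one end in $U$. We
write $C(\delta U)$ for the total capacity of $\delta U$.

\subsection{Protocols and Capacity}

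Fix a finite field $\F$, and take logarithms to base $|\F|$. Rank $r$
holds $X_r\in\F^L$. The inputs are independent and uniform, and every
rank must output
\[
Y=\sum_{r\in R}X_r .
\]

A \emph{protocol} is a finite sequence of messages. Each has a prescribed
directed link and a prescribed finite alphabet, and its length is the
logarithm of the alphabet size. Its content is an arbitrary function of
the sender's input, if any, and of the messages the sender has already
received. The \emph{error} is the probability that some rank outputs a
wrong value. Randomness does not help, since the coins can be fixed
without increasing the error.

Let $\ell(u,v)$ be the total length sent from $u$ to $v$. In the
bandwidth-bound regime the completion time is
\[
T=\max_{(u,v)}\ \ell(u,v)/C_{uv}.
\]
The \emph{capacity} $\CAP(G)$ is the supremum of $\liminf L/T$ over
sequences of protocols with $L\to\infty$ and error tending to zero.

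\subsection{The Orientation Formulation}

Let $\TREE(G)$ be the largest total weight of trees, each containing all
ranks, such that the trees through any link $e$ weigh at most $C_e$.
Reducing and broadcasting along these trees gives throughput $\TREE(G)$.

Fix a rank $r_0$. Directing the trees away from $r_0$ gives a feasible
solution of the following program, whose optimum we call $\LP(G)$:
\begin{align}
\max_{x\ge0,\ \lambda}\quad&\lambda\notag\\
\text{subject to}\quad
&x(u,v)+x(v,u)\le C_{uv}\quad\forall\,uv\in E,\label{eq:cap}\\
&\sum_{u\notin U,\ v\in U}x(u,v)\ge\lambda .\label{eq:cut}
\end{align}
Constraint~\eqref{eq:cut} ranges over all sets $U$ that contain a rank
but not $r_0$. It says that $x$ supports a flow of value $\lambda$ from
$r_0$ to each other rank. The program can thus be written with $O(n|E|)$
variables and constraints, and solved in polynomial time for rational
capacities. It is the undirected multicast program of Li, Li and
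Lau~\cite{lililau}.

We state the main result here and prove it in
Section~\ref{sec:converse}.

\begin{theorem}[Capacity with one layer]
\label{thm:main}
If no link of $G$ joins two switches, then $\CAP(G)=\LP(G)$.
\end{theorem}

\subsection{Coded Reduce and Broadcast}

The lower bound combines two known tools, linear multicast
codes~\cite{lyc} and their transposition~\cite{kehm,raidey}.

\begin{lemma}[Achievability]
\label{lem:achieve}
On every network, linear protocols with zero error approach the rate
$\LP(G)$.
\end{lemma}

\begin{proof}
It suffices to treat a rational feasible pair $(x,\lambda)$. Choose $D$
so that $Dx$ and $D\lambda$ are integral, and place $Dx(u,v)$ unit arcs
from $u$ to $v$. Each other rank is reached from $r_0$ by $D\lambda$
arc-disjoint paths, each with fewer than $|V|$ arcs. Make every arc
available once in each of $P+|V|$ rounds. Starting a copy of each path in
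each of the first $P$ rounds gives $k=PD\lambda$ disjoint paths in the
time-expanded network, which is acyclic.

If every receiver in an acyclic network has $k$ arc-disjoint paths from
the source, then a linear code over any sufficiently large finite field
delivers $k$ symbols to all receivers~\cite{lyc,km}. Use an extension
field of $\F$, whose elements are vectors over $\F$. The code computes
the linear map $s\mapsto(s)_{r\in R}$. Running it backward with all local
matrices transposed computes the transposed map, which delivers
$\sum_rX_r$ to $r_0$. Running it forward then broadcasts this sum.

The two runs send at most $(P+|V|)D\,(x(u,v)+x(v,u))$ symbols from $u$ to
$v$. By~\eqref{eq:cap}, the rate is at least $\lambda P/(P+|V|)$. Let
$P\to\infty$.
\end{proof}

\section{Optimality of Coded Reduce and Broadcast}
\label{sec:converse}

The converse has three steps. We first express $\LP(G)$ as a minimum over
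hierarchies of cuts (Lemma~\ref{lem:minmax}). We then prove an entropy
inequality for a hierarchy (Lemma~\ref{lem:key}), using
Lemmas~\ref{lem:sweep} and~\ref{lem:subadd} as tools. Finally we apply it
to the messages of an arbitrary protocol
(Lemmas~\ref{lem:transcript} and~\ref{lem:bound}).

\subsection{Cut Hierarchies}

A \emph{hierarchy of depth $m\ge1$} is a multiset $\cU$ of more than $m$
subsets of $V$ such that
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item every member contains a rank;
\item every node lies in exactly $m$ members;
\item any two members that share a rank are nested.
\end{enumerate}
Its \emph{ratio} is
\[
\rho(\cU)=\frac{\sum_{U\in\cU}C(\delta U)}{2(|\cU|-m)}.
\]
A hierarchy of depth one is a partition with a rank in each part.

By (H2), as many members contain $u$ but not $v$ as contain $v$ but not
$u$. Call this number $d(u,v)$. Then
\begin{equation}
\sum_{U\in\cU}C(\delta U)=2\sum_{uv\in E}d(u,v)\,C_{uv}.
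\label{eq:d}
\end{equation}

\begin{lemma}[Min--max formula]
\label{lem:minmax}
On every network, $\LP(G)=\min_{\cU}\rho(\cU)$.
\end{lemma}

\begin{proof}
Exactly $|\cU|-m$ members of a hierarchy avoid $r_0$. Summing
\eqref{eq:cut} over them and using~\eqref{eq:cap} gives
\[
(|\cU|-m)\lambda\le\sum_{uv\in E}d(u,v)\,C_{uv}.
\]
By~\eqref{eq:d}, $\LP(G)\le\rho(\cU)$.

For the other direction, take a rational optimal solution of the dual
program and clear denominators. This gives a multiset of $Q\ge1$ sets,
each containing a rank but not $r_0$, such that
\[
\sum_{uv\in E}C_{uv}\max\{\alpha(u,v),\alpha(v,u)\}\le Q\cdot\LP(G).
\]
Here $\alpha(u,v)$ counts the sets containing $v$ but not $u$. Let $k(v)$
count the sets containing $v$, and put $m=\max_vk(v)$. Add the $m$ sets
$\{v:k(v)<j\}$, for $j=1,\dots,m$. They all contain $r_0$, and now (H1)
and (H2) hold. The added sets cut a link $uv$ exactly
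$|\alpha(u,v)-\alpha(v,u)|$ times, so it is cut
$2\max\{\alpha(u,v),\alpha(v,u)\}$ times in all. The ratio is therefore
at most $\LP(G)$.

While two members share a rank and are not nested, replace them by their
union and intersection. This preserves (H1), (H2) and the number of
members. It does not increase the ratio, since cut capacity is
submodular. It increases $\sum_U|U|^2$, so the process ends, and then
(H3) holds.
\end{proof}

\paragraph{Setting.}
Fix a hierarchy $\cU$. Order equal members arbitrarily and treat them as
strictly nested. By (H1) and (H3), the members that contain a given
member form a chain. Inclusion thus makes $\cU$ a forest, with larger
sets as ancestors. Top members have depth $1$, and no member has depth
above $m$. Define the height $\hgt(U)=m-\dep(U)$.

Draw the forest in the plane. A member other than $U$ that is neither an
ancestor nor a descendant of $U$ lies \emph{left} or \emph{right} of $U$.

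Let $\tau_v$ be the set of the $m$ members containing $v$. It is closed
under taking ancestors. Call $v$ \emph{aligned} if $\tau_v$ is a chain,
that is, a path from a top member to a leaf of depth $m$. Every rank is
aligned, while the set $\tau_v$ of a switch may branch.

Suppose $v$ is aligned and $v\notin U$. Then $\tau_v$ contains no
descendant of $U$ and at most $\dep(U)-1$ ancestors of $U$. Its remaining
members, at least $\hgt(U)+1$ of them, all lie on one side of $U$, and we
say that $v$ lies on that side. Let $A_U$ be the set of links of
$\delta U$ whose outer end is aligned and lies left of $U$. Define $B_U$
likewise for the right.

A \emph{port} is a pair $p=(e,v)$, where $e=uv$ is a link and $v$ is
aligned. The port is \emph{in $U$} if $v\in U$. Let $a_p$ and $b_p$ count
the members of $\tau_u$ that lie left and right, respectively, of the
leaf of $\tau_v$. The other $m-a_p-b_p$ members of $\tau_u$ form a top
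segment of the path $\tau_v$. Hence, for a port in $U$,
\begin{equation}
u\notin U\iff a_p+b_p>\hgt(U).
\label{eq:light}
\end{equation}
For an integer vector $z$ indexed by ports, with $0\le z_p\le m$, put
\[
P_U(z)=\{e:\ \text{some port $p=(e,v)$ in $U$ has $z_p>\hgt(U)$}\}.
\]
By~\eqref{eq:light}, $P_U(a+b)$ consists of the links of $\delta U$ whose
inner end is aligned. So if every link has an aligned end, then
\begin{equation}
\delta U=P_U(a+b)\cup A_U\cup B_U .
\label{eq:split}
\end{equation}

\subsection{An Entropy Inequality for Hierarchies}

Let $h$ be a polymatroid on $E$, that is, a monotone submodular set
function with $h(\emptyset)=0$. Write $h(A\mid B)=h(A\cup B)-h(B)$.

\begin{lemma}[Sweeping the forest]
\label{lem:sweep}
\begin{align*}
\sum_{U\in\cU}\bigl[h(E_U)-h(P_U(a)\cup A_U)\bigr]&\ge m\,h(E),\\
\sum_{U\in\cU}\bigl[h(E_U)-h(P_U(b)\cup B_U)\bigr]&\ge m\,h(E).
\end{align*}
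\end{lemma}

\begin{proof}
The two statements are mirror images, so we prove the first. Process the
members in left-to-right postorder. The members processed before $U$ are
its descendants and the members left of it. The \emph{count} of a node is
the number of processed members that contain it. Let $Z_j$ be the set of
links having an end of count at least $j$, so that
$E=Z_0\supseteq Z_1\supseteq\cdots$. The potential
\[
\Phi=\sum_{j=1}^m h(Z_j)
\]
starts at $0$ and ends at $m\,h(E)$. We show that processing $U$ raises
it by at most the term of $U$ in the lemma.

Put $t=\hgt(U)$, and let $Z_j$ and $Z'_j$ be the sets just before and
just after this step. A node of $U$ has count at most $t$ before the
step, because $U$ and its ancestors contain it and are still unprocessed.
Only counts of nodes in $U$ change, each by one. Hence $Z'_j=Z_j$ for
$j>t+1$, and
\[
Z'_j\subseteq Z_j\cup(E_U\cap Z_{j-1})\qquad(1\le j\le t+1).
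\]
Monotonicity and submodularity give
\[
h(Z'_j)-h(Z_j)\le h(E_U\cap Z_{j-1})-h(E_U\cap Z_j).
\]
These bounds telescope, so $\Phi$ rises by at most
\[
h(E_U)-h(E_U\cap Z_{t+1}).
\]

It remains to check that $P_U(a)\cup A_U\subseteq Z_{t+1}$. The outer end
of a link in $A_U$ belongs to at least $t+1$ members left of $U$, and
these have been processed. Now let $p=(uv,v)$ be a port in $U$ with
$a_p>t$. By~\eqref{eq:light}, $u\notin U$, so $\tau_u$ contains no
descendant of $U$. The $a_p$ members of $\tau_u$ left of the leaf of
$\tau_v$ therefore lie left of $U$, and $u$ has count at least $t+1$.
\end{proof}

The two sweeps need not account for a whole cut. A link of $P_U(a+b)$ may
lie in neither $P_U(a)$ nor $P_U(b)$. Lower in the forest it then lies in
both, and the next lemma shows that this surplus covers the shortfall.

\begin{lemma}[Subadditivity across scales]
\label{lem:subadd}
\[
\sum_{U\in\cU}h(P_U(a+b))\le
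\sum_{U\in\cU}h(P_U(a))+\sum_{U\in\cU}h(P_U(b)).
\]
\end{lemma}

\begin{proof}
Order the ports by non-increasing $a_p+b_p$. For a port $p=(e,v)$ and
$0\le j<m$, let $U$ be the member of $\tau_v$ of height $j$, and define
\[
g_p(j)=h\bigl(\{e\}\bigm|\text{links of the ports in $U$ preceding $p$}\bigr).
\]
The member $U$ grows with $j$, so $g_p$ is non-increasing.

Expand each $h(P_U(z))$ by the chain rule in the chosen order. The term
of a port $p$ is conditioned on some of the ports in $U$ that precede
$p$, so it is at least $g_p(\hgt(U))$. Thus
\begin{equation}
\sum_{U\in\cU}h(P_U(z))\ge\sum_p\ \sum_{j<z_p}g_p(j).
\label{eq:greedy}
\end{equation}
For $z=a+b$, the ports that define $P_U(z)$ form an initial segment of
the ports in $U$, and~\eqref{eq:greedy} is an equality. Since $g_p$ is
non-increasing,
\[
\sum_{j<a_p+b_p}g_p(j)\le\sum_{j<a_p}g_p(j)+\sum_{j<b_p}g_p(j).
\]
Sum over $p$, and apply~\eqref{eq:greedy} with $z=a$ and with $z=b$.
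\end{proof}

\begin{lemma}[Hierarchy inequality]
\label{lem:key}
If every link has an aligned end, then every polymatroid $h$ on $E$
satisfies
\[
\sum_{U\in\cU}\bigl[h(E_U)+h(E_U\mid\delta U)\bigr]\ge2m\,h(E).
\]
\end{lemma}

\begin{proof}
Both $P_U(a)$ and $P_U(b)$ are subsets of $P_U(a+b)$. By~\eqref{eq:split}
and submodularity,
\[
h(\delta U)\le h(P_U(a+b))+h(A_U\mid P_U(a))+h(B_U\mid P_U(b)).
\]
Summing over $U$ and applying Lemma~\ref{lem:subadd} gives
\[
\sum_Uh(\delta U)\le
\sum_U\bigl[h(P_U(a)\cup A_U)+h(P_U(b)\cup B_U)\bigr].
\]
Adding the two inequalities of Lemma~\ref{lem:sweep} now yields
\[
\sum_U\bigl[2h(E_U)-h(\delta U)\bigr]\ge2m\,h(E).
\]
This is the claim, because $\delta U\subseteq E_U$.
\end{proof}

\subsection{From Entropy to Throughput}

Fix a protocol with error $\epsilon$, and put $\eta=\epsilon L+1$. For
$B\subseteq E$, let $M_B$ be all messages sent on the links of $B$, in
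either direction. We use the polymatroid
\[
h(B)=H(M_B\mid Y),
\]
which measures what the messages reveal beyond the sum. Let $n_U$ be the
number of ranks in $U$, and let $\ell^-(U)$ be the total length of the
messages entering $U$.

\begin{lemma}[Transcript bounds]
\label{lem:transcript}
For every set $U$ that contains a rank,
\begin{align}
h(E_U)&\le\ell^-(U)+(n_U-1)L+\eta,\label{eq:t1}\\
h(E_U\mid\delta U)&\le(n_U-1)L+\eta.\label{eq:t2}
\end{align}
Moreover,
\begin{equation}
h(E)\ge(n-1)L-n\eta.\label{eq:t3}
\end{equation}
\end{lemma}

\begin{proof}
Let $X_U$ be the tuple of inputs in $U$, and let $Y_U$ be their sum. The
inputs $X_U$ and the messages entering $U$ determine $M_{E_U}$. Hence
\[
H(X_U,M_{E_U})\le n_UL+\ell^-(U).
\]
A rank in $U$ decodes $Y$ from these variables, so Fano's inequality
gives $H(Y\mid X_U,M_{E_U})\le\eta$. Since $H(Y)=L$, we
obtain~\eqref{eq:t1}.

Suppose some rank lies outside $U$. The inputs that produce a given value
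of $M_{\delta U}$ form a product set across the cut, because each side
can check by itself that it would send its part of that transcript. So
$X_U$ and $X_{V\setminus U}$ are independent given $M_{\delta U}$. The
outside decodes $Y$ and can subtract its own inputs. Therefore
\begin{equation}
H(Y_U\mid M_{\delta U})
=H(Y_U\mid M_{\delta U},X_{V\setminus U})\le\eta.
\label{eq:partial}
\end{equation}
If no rank lies outside $U$, then $Y_U=Y$. In both cases,
\[
h(E_U\mid\delta U)\le H(X_U\mid M_{\delta U},Y)\le H(X_U\mid Y_U)+\eta,
\]
which is~\eqref{eq:t2}.

Finally,~\eqref{eq:partial} with $U=\{r\}$ gives $H(X_r\mid M_E)\le\eta$
for every rank $r$. Thus $H(M_E)\ge nL-n\eta$. Conditioning on $Y$
removes at most $L$, which proves~\eqref{eq:t3}.
\end{proof}

\begin{lemma}[Hierarchy bound]
\label{lem:bound}
If every link has an end that is aligned in $\cU$, then
$\CAP(G)\le\rho(\cU)$.
\end{lemma}

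\begin{proof}
Substitute Lemma~\ref{lem:transcript} into Lemma~\ref{lem:key}. By (H2),
$\sum_Un_U=mn$, and we get
\[
\sum_{U\in\cU}\ell^-(U)\ge2(|\cU|-m)L-2(|\cU|+mn)\eta .
\]
On the other hand,
\begin{equation}
\ell(u,v)+\ell(v,u)\le2TC_{uv}
\label{eq:twoway}
\end{equation}
on every link. Together with~\eqref{eq:d}, this gives
\begin{align*}
\sum_{U\in\cU}\ell^-(U)
&=\sum_{uv\in E}d(u,v)\bigl(\ell(u,v)+\ell(v,u)\bigr)\\
&\le T\sum_{U\in\cU}C(\delta U).
\end{align*}
As $L\to\infty$ and $\epsilon\to0$, we have $\eta/L\to0$, and so
$\limsup L/T\le\rho(\cU)$.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
If no link of $G$ joins two switches, then
\[
\CAP(G)=\LP(G)=\min_{\cU}\rho(\cU).
\]
\end{theorem}

\begin{proof}
Every link has a rank as an end, and ranks are aligned in every
hierarchy. Lemmas~\ref{lem:bound} and~\ref{lem:minmax} give
$\CAP(G)\le\LP(G)$. Lemma~\ref{lem:achieve} gives the reverse inequality.
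\end{proof}

The converse does not use multiplication in $\F$. It holds for sums over
any finite abelian group, including integers modulo $2^w$.

\section{Adjacent Computing Switches}
\label{sec:adjacent}

When switches are adjacent, the capacity can exceed $\LP(G)$
(Appendix~\ref{app:triangle}). The cut bound limits the excess to a
factor of two, since $x=C/2$ is feasible with $\lambda$ equal to half the
minimum cut between ranks. Hierarchies give a better bound.

\begin{theorem}[Capacity of arbitrary networks]
\label{thm:general}
On every network,
\[
\LP(G)\le\CAP(G)\le\tfrac32\,\LP(G).
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:achieve}. In a hierarchy of depth one
every node is aligned. By Lemma~\ref{lem:bound}, every partition
$V_1,\dots,V_k$ with a rank in each part therefore satisfies
\begin{equation}
2(k-1)\,\CAP(G)\le\sum_iC(\delta V_i).
\label{eq:partition}
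\end{equation}

The same holds if the sets only cover $V$, provided each contains a rank
and no rank lies in two of them. Indeed, for overlapping sets $A$ and
$B$,
\[
C(\delta(A\setminus B))+C(\delta(B\setminus A))
\le C(\delta A)+C(\delta B).
\]
So the overlap can be removed from one of the two sets without increasing
the right side of~\eqref{eq:partition}. Repeating this gives a partition.

Take a hierarchy with $\rho(\cU)=\LP(G)$. Let $\cU_t$ be its members of
depth $t$, and let $W_t$ be their union. Every rank lies in exactly one
member of $\cU_t$. Adding $V\setminus W_t$ to one member gives a cover as
above, so
\[
2(|\cU_t|-1)\,\CAP(G)\le\sum_{U\in\cU_t}C(\delta U)+C(\delta W_t).
\]

We have $W_1\supseteq\dots\supseteq W_m$. Hence all the sets $W_t$ that
cut a link $uv$ contain the same end, say $v$. Each of them supplies a
different member containing $v$ but not $u$, so there are at most
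$d(u,v)$ of them. By~\eqref{eq:d},
\[
\sum_tC(\delta W_t)\le\tfrac12\sum_{U\in\cU}C(\delta U).
\]
Summing over $t$ gives $\CAP(G)\le\frac32\rho(\cU)$.
\end{proof}

Theorem~\ref{thm:main} also settles networks whose inter-switch links are
not a bottleneck. Contracting all such links gives a one-layer network
$G'$, and $\CAP(G)\le\CAP(G')=\LP(G')$. Thus $\CAP(G)=\LP(G)$ whenever
$\LP(G)=\LP(G')$.

\section{Extensions to Forwarding Switches and Tree Schedules}
\label{sec:extensions}

\subsection{Forwarding Switches}

Now let some switches only forward, as all switches do in DualColl. Call
the ranks and the computing switches \emph{active}. Each message travels
between two active nodes along a prescribed path whose interior nodes are
forwarding switches, and it loads every directed link of that path.

Let $G^*$ be the graph on the active nodes in which two nodes are
adjacent if such a path joins them. A capacity vector $c$ on $G^*$ is
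\emph{realizable} if $c_{uv}$ units can be routed between every pair
$uv$, simultaneously and along such paths, with at most $C_e$ units on
each link $e$ in its two directions together. Define
\[
\LP(G)=\max\{\LP(G^*,c):\ c\text{ is realizable}\}.
\]
Realizability is a multicommodity flow condition, so this is again a
linear program of polynomial size.

\begin{theorem}[Capacity with forwarding switches]
\label{thm:forward}
We have $\LP(G)\le\CAP(G)\le\frac32\LP(G)$. If every path between two
computing switches passes through a rank, then $\CAP(G)=\LP(G)$.
\end{theorem}

\begin{proof}
For a realizable $c$, run the protocol of Lemma~\ref{lem:achieve} on
$(G^*,c)$. Split the symbols from $u$ to $v$ over the realizing paths in
proportion to their flow, and send the symbols from $v$ to $u$ over the
reversed paths. Up to rounding, which vanishes as $L\to\infty$, each
direction of a link $e$ carries at most $TC_e$.

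Conversely, a protocol on $G$ is also a protocol on $G^*$. Its loads
$\ell$ on $G^*$ define a realizable vector
\[
c_{uv}=\frac{\ell(u,v)+\ell(v,u)}{2T}.
\]
Given a sequence of protocols, pass to a subsequence on which these
vectors converge to a realizable $c^*$. For each $\gamma>0$, eventually
\eqref{eq:twoway} holds on $G^*$ with capacities $c^*+\gamma$. Our upper
bounds use the capacities only through~\eqref{eq:twoway}. The limiting
rate is therefore at most $\frac32\LP(G^*,c^*+\gamma)$. Under the extra
hypothesis $G^*$ has one layer, and the rate is at most
$\LP(G^*,c^*+\gamma)$. The optimum is continuous in the capacities, so we
may let $\gamma\to0$.
\end{proof}

If no switch computes, every node of $G^*$ is a rank. Edmonds'
theorem~\cite{edmonds} then turns any solution of~\eqref{eq:cut} into a
packing of spanning arborescences of total weight $\lambda$. In this case
the optimum that DualColl approximates is the capacity itself.

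\subsection{The Loss of Tree Schedules}

For link costs $w\ge0$, the \emph{bidirected cut relaxation} of the
Steiner tree problem minimizes $\sum_{uv}w_{uv}(x(u,v)+x(v,u))$ subject
to~\eqref{eq:cut} with $\lambda=1$. Suppose no two non-terminals are
adjacent. Then the cheapest Steiner tree costs at most $73/60$ times this
minimum~\cite{gorz}, and an example of Skutella attains the ratio
$8/7$~\cite{kpt}.

\begin{corollary}
\label{cor:trees}
On every one-layer network in which all switches compute,
$\CAP(G)\le\frac{73}{60}\TREE(G)$. On some such network,
$\CAP(G)\ge\frac87\TREE(G)$.
\end{corollary}

\begin{proof}
We use the duality argument of Agarwal and Charikar~\cite{ac}. There are
costs $w$ under which every Steiner tree costs at least $1$ and
$\sum_eC_ew_e=\TREE(G)$. For an optimal pair $(x,\lambda)$, the vector
$x/\lambda$ is feasible for the relaxation and costs at most
$\TREE(G)/\LP(G)$. This cost is at least $60/73$, and
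Theorem~\ref{thm:main} gives the first claim.

For the second, take an optimal fractional solution $x$ of Skutella's
example and put $C_{uv}=x(u,v)+x(v,u)$. Then $\LP(G)\ge1$, while
comparing costs gives $\TREE(G)\le7/8$.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Network coding.}
Li, Li and Lau~\cite{lililau} identified $\LP(G)$ as the coded multicast
rate of an undirected network. Transposition converts multicast codes
into codes for sums~\cite{kehm,raidey}, so the achievability half of our
theorem is standard. The multicast converse does not carry over, because
an AllReduce protocol need not have a root or separate phases. Zhou and
Sun~\cite{zhousun} formulate the AllReduce rate on networks without
switches and leave open any improvement of the cut bound. Without
switches, Theorem~\ref{thm:main} shows that their lower bound is tight
whenever the capacities are symmetric.

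\paragraph{Relaxations and entropy inequalities.}
Condition (H2) is a discrete form of the simplex embedding dual of
Chakrabarty, Devanur and Vazirani~\cite{cdv}, and (H3) comes from
standard uncrossing. Uniform covers appear in Shearer's
inequality~\cite{shearer}, in its extensions by Madiman and
Tetali~\cite{mt}, and in the converses of Csisz\'ar and Narayan for
interactive communication~\cite{cn}. Shearer's inequality alone bounds
the left side of Lemma~\ref{lem:key} by $m\,h(E)$, half of what we need.
The potential in Lemma~\ref{lem:sweep} is a Lov\'asz
extension~\cite{lovasz}. The rounding in Theorem~\ref{thm:general} adapts
to hierarchies the multiway cut rounding of C\u{a}linescu, Karloff and
Rabani~\cite{ckr}, in the form given by Chekuri and Ene~\cite{ce}.

\paragraph{DualColl and its successor.}
The closest works are DualColl~\cite{dualcoll} and that of
Yang~\cite{yang}. DualColl proves tree optimality among schedules whose
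payloads are reductions of a single shard. Yang gives a closed formula
for forwarding switches and, for switches that add and copy, a
characterization by Steiner tree packing. These theorems concern
non-interacting slices of the data, with coding across slices considered
separately. Yang also shows that computing $\TREE(G)$ on a class of
networks is as hard as finding minimum Steiner trees on it, and the
latter is NP-hard already with one layer. By Theorem~\ref{thm:main},
allowing all protocols makes the optimum on that class easy to compute.

\section{Conclusion}
\label{sec:conclusion}

On symmetric full-duplex networks with one layer of computing switches,
the AllReduce capacity over a finite field is the optimum of a linear
program. A linear reduction followed by a linear broadcast approaches it,
and a hierarchy of cuts certifies that no protocol does better. With
adjacent computing switches, the same program gives the capacity within a
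factor of $3/2$. We have not determined the exact capacity in that case,
even when the links between switches form a forest.

\appendix

\section{Insufficiency of Cuts and Partitions}
\label{app:partition}

This appendix gives a one-layer network whose capacity is strictly below
every bound of the form~\eqref{eq:partition}.

\paragraph{The instance.}
There are three servers, each with two ranks joined by a link of
capacity~$2$. Each pair of servers has one switch, joined to their four
ranks by links of capacity~$1$.

\paragraph{A hierarchy.}
Take the six singleton ranks and, for each server, the set of its two
ranks and its two switches. This hierarchy has depth $2$ and nine
members, each with cut capacity $4$. Hence $\CAP(G)\le36/14=18/7$.

\paragraph{All partitions.}
Any two ranks are joined by a flow of value $4$. A partition into $k$
parts, each containing a rank, thus cuts capacity at least $2k$. Its
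ratio is at least $8/3$ for $k\le4$. For $k=5$, exactly two ranks share a
part. The partition cuts at least $11$ if they are in the same server and
at least $14$ otherwise. For $k=6$ it cuts at least $15$. Every partition
therefore has ratio at least $8/3>18/7$.

\section{Sub-Optimality of the Linear Program with Adjacent Switches}
\label{app:triangle}

\paragraph{The instance.}
We use the six-node multiway cut example of~\cite{ckr}. There are ranks
$1,2,3$, with indices taken modulo $3$. For each pair $\{i,j\}$, a switch
$s_{ij}$ is joined to ranks $i$ and $j$ with capacity~$2$. The switches
form a triangle of capacity~$1$.

The three singleton ranks and the three sets $\{i,s_{i,i+1},s_{i,i-1}\}$
form a hierarchy of depth $2$ with total cut capacity $12+18=30$. By
Lemma~\ref{lem:minmax}, $\LP(G)\le15/4$.

\paragraph{A better protocol.}
Rank $i$ has two symbols $\xi_{i,1},\xi_{i,2}$ and sets
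$\xi_{i,3}=-\xi_{i,1}-\xi_{i,2}$. The sums $Y_j=\sum_i\xi_{i,j}$ add to
zero, so any two of them give the result.
\begin{enumerate}[leftmargin=*]
\item Rank $i$ sends $\xi_{i,j}$ to $s_{ij}$, for each $j\ne i$.
\item Switch $s_{i,i+1}$ computes $D_i=\xi_{i,i+1}-\xi_{i+1,i}$ and sends
it to $s_{i+1,i+2}$.
\item Switch $s_{i,i+1}$ computes
\[
D_{i-1}-D_i=\xi_{i-1,i}-\xi_{i,i-1}-\xi_{i,i+1}+\xi_{i+1,i}=Y_i
\]
and sends it to ranks $i$ and $i+1$.
\end{enumerate}
Rank $i$ receives $Y_i$ and $Y_{i-1}$. Running the protocol once in each
direction around the triangle computes four sums, with load $2$ in each
direction of every rank link and load $1$ in each direction of every
triangle link. Hence $\CAP(G)\ge4>15/4$, and the hypothesis of
Theorem~\ref{thm:main} cannot be dropped.

\end{document}
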